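# Deep Layer-wise Networks Have Closed-Form Weights for Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network built one layer at a time needs no backward pass. Wu, Masoomi, Gretton and Dy showed that such a network can maximize the Hilbert-Schmidt Independence Criterion (HSIC) on finitely many distinct samples when its weights are class sums. We ask two further questions. First, *do the same weights work for every distribution?* Second, *how many layers do they need?* With $C$ classes and one $C\times C$ bandwidth matrix per layer, we prove that they approach the global optimum for every two-class distribution and every distribution with deterministic labels. For all other distributions, they match every feature map whose dimension is that of the label signal. For separated classes, scalar bandwidths suffice if each layer may omit one class sum, and the worst-case depth is then exactly $C+1$. Both guarantees extend to test data. Counterexamples show that neither change to the bandwidths can be dropped.

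## 1 INTRODUCTION

Backpropagation sends error signals from later layers to earlier ones, and it is unclear whether a brain can do so. This has motivated *layer-wise* networks, in which each layer is fixed before the next is added (Ma et al., 2020). Wu et al. (2022) gave a very simple rule for them: sum the activations of each class and use these sums, the *Kernel Mean Embedding*, as the next weights. Their main theorem provides Gaussian bandwidths under which HSIC increases strictly to its global optimum.

Their proof shrinks a bandwidth until all samples are nearly orthogonal. It therefore needs a finite set of distinct inputs, and it says nothing about unseen points. It also assumes a sign pattern in the label matrix that can fail for unbalanced classes. Two questions remain.

1. *Do the closed-form weights work for every distribution?*
2. *How many layers do they need?*

For Question 1, we keep the class sums and allow the Gaussian kernel a bandwidth matrix. Theorem 1 then makes no assumption on the data. Inputs may be continuous or repeated, labels may be noisy, and classes may be unbalanced.

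For Question 2, we consider classes at a positive distance from one another. Theorem 2 gives an explicit schedule of $C+1$ layers, after which the error decays doubly exponentially. It recovers the earlier theorem when the inputs are distinct. Theorem 3 carries both results to test data, and Theorem 4 proves the limits in the last column below.

| Data | Bandwidth | Depth | Limit |
|---|---|---|---|
| Distinct samples (Wu et al.) | scalar | $2$ | |
| Separated classes | scalar, one class omitted per layer | $C+1$ | scalar alone can fail at every depth, and $C$ layers can fail |
| Any distribution | matrix | finite for each accuracy | diagonal can fail at every depth |

**Related Work.** HSIC (Gretton et al., 2005) was used as a local training signal by Ma et al. (2020) and Pogodin and Latham (2020). For class-sum weights, we know of no stronger guarantee than that of Wu et al. (2022). Other forward constructions solve a regression at each layer. O'Shea and Rajendran (2025) regress onto random projections of inputs and labels. Beaglehole et al. (2024) prove approximate collapse of the training features in deep recursive feature machines, for full-rank data with $d\ge n$ and linearized kernels.

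Several tools below are borrowed. Lemma 1 is the standard covering argument for kernel regression (Devroye and Krzyżak, 1989). Lemma 2 resembles the reduction to conical partitions in kernel clustering (Khot and Naor, 2009). Lemma 3 starts from the polynomial behavior of very wide kernels (Driscoll and Fornberg, 2002). Lemma 4 is a variant of known approximation theorems for narrow networks. It uses the registers of Kidger and Lyons (2020), the encoding of Park et al. (2021), and the amplification polynomial of Valiant (1984). Those approximation theorems choose their weights freely, whereas our weights must be class sums.

## 2 MODELING CLOSED-FORM NETWORKS

**Layer Construction.** Let $(X,Y)$ have law $P$ on $\mathbb R^d\times\{1,\dots,C\}$, with $C\ge2$ and class probabilities $p_a>0$. A *dataset* of $n$ samples is identified with its empirical law. Let $e_a$ be the $a$-th unit vector, and let $\psi$ be the feature map of the kernel $e^{-\|z-z'\|^2}$.

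Layer $l$ has preactivation $z_l$ and activation $r_l=\psi(A_lz_l)$. The next weight matrix has columns $\mathbb E[r_l(X)1\{Y=a\}]$. On a dataset, this is the matrix $W_s$ of Wu et al. up to a scalar. Thus

$$z_1(x)=x,\qquad K_l(x,x')=e^{-\|A_l(z_l(x)-z_l(x'))\|^2},\qquad z_{l+1}(x)=\mathbb E[K_l(x,X)e_Y].\tag{1}$$

As in their proof, the class sums always act on Gaussian features.

**Bandwidth Schedules.** The inverse bandwidths $A_l$ form the *schedule*. We always take $A_1=t_1I$ with $t_1>0$. For $l\ge2$ we distinguish three kinds of schedule.

- A *scalar* schedule has $A_l=t_lI$ with $t_l>0$. This is the original model.
- A *muting* schedule also permits $A_l=t_l(I-e_ae_a^T)$, which omits the sum of class $a$.
- A *matrix* schedule permits any $A_l\in\mathbb R^{C\times C}$.

In all three, the number of parameters per layer is independent of $n$ and $d$.

**Network Objective.** Let $(X',Y')$ be an independent copy of $(X,Y)$. Put

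$$\eta(x)=\mathbb E[e_Y\mid X=x],\qquad \xi=\eta-p,\qquad \Gamma_{ab}=\langle e_a-p,e_b-p\rangle.$$

The HSIC of a kernel $K$ is

$$\mathcal H(K)=\mathbb E[\Gamma_{YY'}K(X,X')]=\mathbb E[\langle\xi(X),\xi(X')\rangle K(X,X')],$$

and $\mathcal H_l=\mathcal H(K_l)$. On a dataset, this is the objective of Wu et al. divided by $n^2$. Since $|\Gamma_{ab}|\le2$ and $\mathbb E\|e_Y-p\|\le1$,

$$|\mathcal H(K)-\mathcal H(K')|\le\min\{\sup|K-K'|,\ 2\mathbb E|K-K'|\}.\tag{2}$$

**What Is the Global Optimum?** For measurable $g:\mathbb R^d\to\mathbb R^m$, let $K_g(x,x')=e^{-\|g(x)-g(x')\|^2}$. Define

$$\mathcal H^\star_m=\sup_{g:\mathbb R^d\to\mathbb R^m}\mathcal H(K_g),\qquad \mathcal H^\star=\sup_m\mathcal H^\star_m .$$

No network ending in a Gaussian activation exceeds $\mathcal H^\star$, however it is trained.

For deterministic labels, let $K^*$ be the *Neural Indicator Kernel*, equal to 1 within classes and 0 across them. It attains $\mathcal H^\star$ exactly when $\Gamma_{ab}\le0$ for all $a\ne b$, since otherwise merging two classes increases HSIC. For example, $p=(0.8,0.1,0.1)$ gives $\Gamma_{23}=0.46$. We therefore compare with $\mathcal H^\star$ itself.

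Let $V\subset\mathbf 1^\perp$ be the smallest subspace containing $\xi(X)$ almost surely. We call $q=\dim V\le C-1$ the dimension of the label signal. If $q=0$, every kernel has HSIC zero, so we assume $q\ge1$.

## 3 ANALYZING CLOSED-FORM NETWORKS

Can class sums reach the optimum when there is no finite list of points to isolate? The following theorem, proved in App. A, shows that they can.

**Theorem 1.** *Let $P$ be any distribution and let $\delta>0$.*

I. *For every sufficiently large $L$, some matrix schedule satisfies*
$$\mathcal H_L\ge\mathcal H^\star_q-\delta.$$
*If $C=2$, or if $Y$ is a function of $X$, then $\mathcal H^\star_q=\mathcal H^\star$.*

II. *Suppose $y^*(x)=\arg\max_a\eta_a(x)/p_a$ is almost surely unique. For every sufficiently large $L$, some matrix schedule satisfies*
$$\mathbb E\,\big|K_L(X,X')-1\{y^*(X)=y^*(X')\}\big|\le\delta.$$

III. *For every two-class dataset of $n$ samples, with conflicting labels allowed, there are an infinite matrix schedule and $L_0=O(\log n)$ such that*
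$$\mathcal H^\star-\mathcal H_{L_0+k}\le2^{-(3/2)^k}\qquad\text{for all }k\ge0.$$

The rule $y^*$ is the Bayes classifier for the balanced error. For deterministic labels it equals $Y$, so Part II gives the Neural Indicator Kernel for every measurable labeling.

The proof uses a narrow kernel once, to estimate the direction of $\xi(x)$. This direction is all that an optimal feature map needs. The intermediate kernels are very wide, so the $C$ class sums essentially report squared distances to the class means. From these distances, the next bandwidth matrix recovers the current features and one quadratic function of them. Depth then composes these quadratics.

**How Many Layers Are Needed?** Call $P$ *separated* if $X\in S_Y$ almost surely, where $S_1,\dots,S_C$ are Borel sets at pairwise distance at least $\Delta\in(0,1]$, and if for some $c>0$ and $s\ge0$,

$$P(Y=a,\ \|X-x\|\le\rho)\ge c\rho^s\qquad(x\in S_a,\ 0<\rho\le1).\tag{3}$$

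Every dataset without conflicting labels is separated, with $s=0$ and $c=1/n$. So are densities bounded below on disjoint convex bodies. Write $S=\bigcup_aS_a$ and $\epsilon_l=\sup_{S\times S}|K_l-K^*|$.

**Theorem 2.** *Let $P$ be separated and let $\delta\in(0,1)$.*

I. *An explicit muting schedule, depending only on $(\Delta,c,s,C,\delta)$, satisfies*
$$\epsilon_{C+1+k}\le\delta^{(3/2)^k}\qquad\text{for all }k\ge0.\tag{4}$$

II. *If $P$ is a dataset with $\Gamma_{ab}<0$ for all $a\neq b$, some muting schedule satisfies both (4) and*
$$\mathcal H_1<\mathcal H_2<\cdots\longrightarrow\mathcal H^\star.$$

III. *If in addition the inputs are distinct, the schedule in II can be scalar, with $2$ in place of $C+1$.*

Part III is the theorem of Wu et al., with a rate. The proof is in App. B.

Intuitively, a narrow kernel places each class along its own coordinate axis. The position of a point on that axis is its local density, which varies within the class. Omitting that coordinate sends the whole class to the origin, while the other classes stay away from it. Each layer collapses one more class in this way.

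## 4 GENERALIZATION

Let $\hat K_l$ be the kernels in (1) computed from $n$ independent samples of $P$. Then $\mathcal H(\hat K_l)$ is the HSIC on test data. If $t_1\to\infty$ with everything else fixed, every unseen point receives preactivation zero at layer 2. For atomless $X$, the test HSIC then tends to zero. Our schedules avoid this because they can be fixed independently of $n$. The following theorem is proved in App. C.

**Theorem 3.**

I. *Let $P$ be separated and let $\delta\in(0,1)$. There are a muting schedule and a constant $B$, depending only on $(\Delta,c,s,C,\delta)$, such that the kernels $\hat K_l$ satisfy (4) on all of $S\times S$ with probability at least $1-Be^{-n/B}$.*

II. *For every schedule of length $L$ there is a constant $B$ such that $\mathbb E\sup|\hat K_L-K_L|\le B/\sqrt n$ for every $P$.*

III. *There is a rule for choosing the schedule from the sample whose final kernel satisfies $\liminf_n\mathbb E\,\mathcal H(\hat K)\ge\mathcal H^\star_q$ for every $P$.*

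## 5 ADVERSARIAL DATASETS

**Datasets.** The dataset $\mathcal D_C$ lies in $\mathbb R^C$. Its class $a$ consists of eight copies of $4e_a$ and one copy of $e_a$. It is balanced and has no conflicting labels.

The dataset $\mathcal N$ has 18 samples at the points $0,1,2\in\mathbb R$. The counts are $(7,1,1)$ for class 1 and $(6,3,0)$ for class 2.

**Could Simpler Schedules Suffice?** The next theorem, proved in App. D, shows that they cannot.

**Theorem 4.**

I. *On $\mathcal D_C$ with $C\ge10^4$, every scalar schedule has $\mathcal H_l\le\frac{23}{27}\mathcal H^\star$ for all $l$.*

II. *For every $C\ge2$ there is $\delta_C>0$ such that, on $\mathcal D_C$, every muting schedule has $\mathcal H_l\le\mathcal H^\star-\delta_C$ for all $l\le C$.*

III. *On $\mathcal N$, every schedule of diagonal matrices has $\mathcal H_l\le\frac34\mathcal H^\star$ for all $l$.*

The main text of Wu et al. asserts their theorem for all data without conflicting labels, while their appendix assumes distinct samples. Part I shows that the broader assertion is false. The raw class sums of $\mathcal D_C$ form a multiple of the identity, so applying $W_s$ to the raw inputs would not help. Part II shows that the depth $C+1$ is optimal for muting schedules.

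**Conclusion.** Class-sum weights extend from distinct samples to arbitrary distributions, provided the bandwidths are flexible enough. Muting handles repeated inputs, where scalar bandwidths can fail. Matrices handle conflicting labels, where diagonal bandwidths can fail.

**Limitations.** With noisy labels and $q\ge2$, we do not know whether $\mathcal H^\star_q=\mathcal H^\star$. Parts I and II of Theorem 1 are existence statements. They give no depth bound or monotonicity, and their matrices depend on $P$ and may be badly conditioned. We do not know whether scalar schedules handle repeated inputs when $C$ is small. Like the earlier theorem, ours use exact Gaussian features and do not make the class sums orthonormal.

## A Proof for Theorem 1

**Assumptions and Notations.**

1. $\mu$ is the law of $X$. When convenient, we identify $V$ isometrically with $\mathbb R^q$.
2. A function $u:\mathbb R^d\to V$ is *available at layer* $l\ge2$ if $u=Fz_l+b$ for some schedule, some linear $F:\mathbb R^C\to V$ and some $b\in V$. Such a function is bounded, and choosing $A_l=F$ gives $K_l=K_u$.
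3. The function $u$ is *nondegenerate* if $M(u)=\mathbb E[\xi(X)u(X)^T]$ is invertible on $V$.
4. A map $V\to V$ is *elementary* if it has the form $T(v)=Rv+b+\langle\omega,v\rangle^2w$, with $R$ linear and $b,\omega,w\in V$.

**Lemma 1.** *The function $u_0(x)=\mathbb E[K_1(x,X)\xi(X)]$ is available at layer 2 and nondegenerate. Moreover, $\tilde\xi(x)=u_0(x)/\mathbb EK_1(x,X)$ tends to $\xi$ in $L^1(\mu)$ as $t_1\to\infty$.*

*Proof.* We have $u_0=z_2-(\mathbf 1^Tz_2)p$, so $u_0$ is available. For $0\ne v\in V$, the signed measure $\langle v,\xi\rangle\mu$ is nonzero. The number $v^TM(u_0)v$ is the integral of the squared modulus of its Fourier transform against a Gaussian density, so it is positive.

Let $Uf(x)=\mathbb E[K_1(x,X)f(X)]/\mathbb EK_1(x,X)$. Tile $\mathbb R^d$ by a grid of cubes $Q_j$ of diameter $1/t_1$. On $Q_j$ the denominator is at least $\mu(Q_j)/e$. Hence, for every $y$,

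$$\int\frac{K_1(x,y)}{\mathbb EK_1(x,X)}\,d\mu(x)\le e\sum_j\sup_{x\in Q_j}K_1(x,y)\le c_d,$$

where $c_d$ depends only on $d$. So $U$ has norm at most $c_d$ on $L^1(\mu)$.

For $x$ in the support of $\mu$, the average $Uf(x)$ gives weight at most $e^{-3t_1^2\rho^2/4}/\mu(B(x,\rho/2))$ to the complement of $B(x,\rho)$. Thus $Uf\to f$ almost everywhere and in $L^1(\mu)$ for bounded continuous $f$. These functions are dense, so $\tilde\xi=U\xi\to\xi$. ∎

**Lemma 2.** *Let $g:\mathbb R^d\to\mathbb R^m$ be measurable with finite range. There is a Borel map $G:V\to\mathbb R^m$ with finite range, invariant under positive scaling, such that every measurable $v:\mathbb R^d\to V$ satisfies*

$$\mathcal H(K_{G\circ v})\ge\mathcal H(K_g)-4\,\mathbb E\|v(X)-\xi(X)\|.$$

*If $q=1$, we can take $G(0)=G(-1)$.*

*Proof.* Put $\Phi_g=\mathbb E[\xi(X)\otimes\psi(g(X))]$, so that $\mathcal H(K_g)=\|\Phi_g\|^2$. For each value $g_j$ of $g$, let

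$$F_j=\mathbb E\big[\xi(X)e^{-\|g_j-g(X)\|^2}\big],\qquad\text{so that }\|F_j\|\le1.$$

Define $G(v)=g_{j(v)}$, where $j(v)$ is the first index maximizing $\langle v,F_j\rangle$. At $v=0$ any index may be used. For every $j$,

$$\langle\xi,F_{j(v)}\rangle\ge\langle\xi,F_j\rangle-2\|v-\xi\|.$$

At each $x$, take the index $j$ with $g_j=g(x)$, and integrate. This gives

$$\langle\Phi_{G\circ v},\Phi_g\rangle\ge\|\Phi_g\|^2-2\,\mathbb E\|v-\xi\|.$$

The claim follows from $\|\Phi_{G\circ v}\|^2\ge2\langle\Phi_{G\circ v},\Phi_g\rangle-\|\Phi_g\|^2$. ∎

**Lemma 3.** *If $T_1,\dots,T_k$ are elementary, then $T_k\circ\dots\circ T_1\circ u_0$ is a uniform limit of nondegenerate functions available at layer $k+2$.*

*Proof.* Elementary maps are uniformly continuous on bounded sets. By induction, it suffices to approximate $T\circ u$ at layer $l+1$, where $u=Fz_l+b$ is nondegenerate and $T$ is elementary.

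Let $Q$ be positive definite on $V$, write $\|v\|_Q^2=\langle v,Qv\rangle$, and set $A_l=\sqrt\epsilon\,Q^{1/2}F$. Since $u$ is bounded, $y_\epsilon=(p-z_{l+1})/\epsilon$ converges uniformly, as $\epsilon\to0$, to

$$y(x)=\mathbb E\big[e_Y\|u(x)-u(X)\|_Q^2\big]=p\,\rho(x)-2M(u)Q\,u(x)+\bar y.$$

Here $\bar y$ is a constant vector and $\rho(x)=\|u(x)\|_Q^2-2\langle\mathbb Eu(X),Qu(x)\rangle$.

Because $\mathbf 1^Tp=1$ and $V\perp\mathbf 1$, we have $\rho=\mathbf 1^T(y-\bar y)$. Because $M(u)Q$ is invertible on $V$, the function $u$ is then an affine function of $y$. Hence so is $\|u\|_Q^2$. Applying these affine functions to $y_\epsilon$ approximates $u$ and $\|u\|_Q^2$ uniformly by affine functions of $z_{l+1}$.

Take $Q=\omega\omega^T+\tau I$ with $\tau>0$ small, and then take $\epsilon$ small. We obtain functions $u'$ and $\tilde u$, both affine in the same $z_{l+1}$, that are arbitrarily close to $T\circ u$ and $u$ respectively. By continuity, $\tilde u$ is nondegenerate. So $\det(M(u')+\lambda M(\tilde u))$ is a nonzero polynomial in $\lambda$, and $u'+\lambda\tilde u$ is nondegenerate for all small $\lambda\ne0$. ∎

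**Lemma 4.** *Let $\nu$ be a compactly supported probability measure on $\mathbb R^q$, and let $G:\mathbb R^q\to\mathbb R^q$ be Borel with finite range. If $q=1$, assume that $G$ is constant on $(-\infty,0]$ and on $(0,\infty)$. Then $G$ is a limit in $\nu$-probability of compositions of elementary maps.*

*Proof.* **For $q=1$.** The map $\varphi(y)=1-(1-y^2)^2$ is a composition of two elementary maps and preserves $[0,1]$. With $y_*=(\sqrt5-1)/2$,

$$\varphi(y)-y_*=(y-y_*)\big[1+y(1-y)(y+y_*+1)\big].\tag{5}$$

Its iterates therefore tend to 0 on $[0,y_*)$ and to 1 on $(y_*,1]$. Choose $\gamma>0$ with $\nu((0,\gamma])$ small. Send the support of $\nu$ into $[0,1]$ by an increasing affine map that takes $\gamma$ to $y_*$. Iterate $\varphi$, and then send $0$ and $1$ affinely to the two values of $G$.

**For $q\ge2$.** Let $\mathcal E$ be the closure of the compositions under uniform convergence on compact sets. It is closed under composition.

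*Step 1: $\mathcal E$ contains every shear $v\mapsto v+f(v_j)e_i$ with $i\ne j$ and $f$ continuous.* Starting from $x_0=v_j$, update coordinate $j$ by $x_{m+1}=x_m+\epsilon x_m^2$, a total of $k$ times. Linear steps interleaved with these updates can add to coordinate $i$ any multiple of

$$\epsilon^{-k}\sum_{m=0}^k(-1)^{k-m}\binom km x_m=(D_\epsilon^k\,\mathrm{id})(x_0),\qquad D_\epsilon f(x)=\frac{f(x+\epsilon x^2)-f(x)}{\epsilon}.$$

The operator $D_\epsilon$ preserves polynomials in $(x,\epsilon)$ and reduces to $x^2\frac{d}{dx}$ at $\epsilon=0$. So the displayed quantity tends to $k!\,x_0^{k+1}$ while $x_k\to x_0$, both uniformly on compact sets. This gives all polynomial shears, and the Weierstrass theorem gives the rest.

*Step 2: shears and affine maps approximate $G$.* Dyadic cubes generate the Borel sets. Hence, outside a set of small $\nu$-measure, $G$ agrees with a function that is constant on the cells of a fine grid. After an affine change of input, the cells are $k+[0,1)^q$ with $k\in\{0,\dots,N-1\}^q$. Shrinking them to the boxes $k+[0,1-\tau]^q$ loses little mass when $\tau$ is small. Perturb the target values slightly, so that their second coordinates differ from box to box.

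Let $f$ be continuous and equal to $j$ on $[j,j+1-\tau]$ for each integer $j$. Add $N^{i-1}f(v_i)$ to $v_1$ for $i=2,\dots,q$. Different boxes now occupy disjoint compact intervals in coordinate 1. Set the other coordinates to zero. A shear from coordinate 1 writes the second target coordinate, which identifies the box. Set coordinate 1 to zero. Shears from coordinate 2 then write the remaining target coordinates. ∎

**Lemma 5.** *Let $\Pi$ be a finite Borel partition of a set carrying $\mu$, and let $K_\Pi$ be 1 within cells and 0 across cells. Let $0<\theta\le1$ and $0<\epsilon\le(\theta/8)^8$. All errors below are uniform on that set.*

(a) *Suppose that on each cell $B$, a function $z$ is within $\epsilon$ of a point $m_B$, and that these points are pairwise at least $\theta$ apart. Then $|K_{tz}-K_\Pi|\le\epsilon^{3/2}$ for $t^2=8\theta^{-2}\log(1/\epsilon)$.*

(b) *Suppose $|K_l-K_\Pi|\le\epsilon$, and that the vectors $m_B=\mathbb E[e_Y1\{X\in B\}]$ are pairwise at least $\theta$ apart. Then scalar layers, depending only on $\epsilon$ and $\theta$, give $|K_{l+k}-K_\Pi|\le\epsilon^{(3/2)^k}$ for all $k\ge0$.*

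*Proof.* Across cells, the values of $z$ differ by at least $\theta/2$, so $K_{tz}\le\epsilon^2$. Within a cell, the inequality $\log(1/\epsilon)\le2\epsilon^{-1/4}$ gives

$$1-K_{tz}\le4t^2\epsilon^2\le64\theta^{-2}\epsilon^{7/4}\le\epsilon^{3/2}.$$

This proves (a). In (b), Eq. (1) gives $\|z_{l+1}-m_B\|\le\epsilon$ on $B$. Apply (a) and repeat. ∎

**Proof of Part I.** By dominated convergence, some $g:\mathbb R^d\to V$ with finite range has $\mathcal H(K_g)\ge\mathcal H^\star_q-\delta/3$. Take $G$ from Lemma 2. Scale invariance gives $G\circ u_0=G\circ\tilde\xi$. By Lemmas 1 and 2, we can fix $t_1$ so that

$$\mathcal H(K_{G\circ u_0})\ge\mathcal H^\star_q-2\delta/3.$$

Apply Lemma 4 to the law of $u_0(X)$, and then apply Lemma 3. This gives available functions $u$ converging to $G\circ u_0$ in probability, so $\mathbb E|K_u-K_{G\circ u_0}|\to0$. The bound follows from (2). The identity map is elementary, so every larger depth also works.

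If $q=1$, which includes the case $C=2$, let $\Pi$ have the cells $\{\xi>0\}$ and $\{\xi\le0\}$. The product $\xi(x)\xi(x')$ is nonnegative within cells and nonpositive across them. So $K_\Pi$ maximizes HSIC among all kernels with values in $[0,1]$. It is also a limit of kernels $K_g$ with real-valued $g$. Hence $\mathcal H^\star_1=\mathcal H^\star=\mathcal H(K_\Pi)$.

If $Y$ is a function of $X$, then $\xi(X)=e_Y-p$ and $q=C-1$. Lemma 2 with $v=\xi$ replaces any $g$ of finite range by a map that is constant on classes, without lowering HSIC. Its at most $C$ values embed isometrically in $\mathbb R^{C-1}$. Hence $\mathcal H^\star_q=\mathcal H^\star$.

**Proof of Part II.** Let $j(v)$ be the first maximizer of $v_a/p_a$, except that $j(0)=j(-1)$ when $q=1$. Since $\xi_a/p_a=\eta_a/p_a-1$, Lemma 1 shows that $j(u_0(X))=y^*(X)$ with probability tending to 1 as $t_1\to\infty$. Take $G(v)=j(v)v_0$, where $v_0\in V$ has large norm. Then $K_{G\circ u_0}$ is close in mean to the stated kernel, and Lemmas 3 and 4 apply as in Part I.

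**Proof of Part III.** Use the two-cell partition $\Pi$ from Part I, oriented by the first coordinate $\xi_1$. For each input $x$, the number $\mu(\{x\})\xi_1(x)$ is an integer multiple of $n^{-2}$. For large $t_1$, the first coordinate $u_{0,1}(x)\in[-1,1]$ is within $1/(4n^2)$ of it. Therefore

$$y(x)=y_*+\tfrac14\big(u_{0,1}(x)-\tfrac1{2n^2}\big)$$

lies in $[0,1]$, is at least $1/(16n^2)$ from $y_*$, and exceeds $y_*$ exactly on the positive cell.

By (5), each iteration of $\varphi$ multiplies the distance to $y_*$ by at least $1.1$ while the point lies in $[1/8,7/8]$. After it leaves that interval, use $\varphi(y)\le2y^2$ and $1-\varphi(y)\le4(1-y)^2$. With $\epsilon=(8n)^{-8}$, it follows that $O(\log n)$ iterations bring $y$ within $\epsilon/2$ of the indicator of the positive cell.

Lemmas 3 and 5(a) now give $|K_{L_0}-K_\Pi|\le\epsilon$ with $L_0=O(\log n)$. The two vectors $m_B$ of Lemma 5(b) are distinct, because $\langle m_B,(p_2,-p_1)\rangle=\mathbb E[\xi_1(X)1\{X\in B\}]$ has opposite signs on the two cells. Their entries are multiples of $1/n$. Lemma 5(b) with $\theta=1/n$, together with (2), completes the proof. ∎

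## B Proof for Theorem 2

**The Schedule.** For $\tau\ge1$, put $\epsilon=e^{-\tau^2}$ and $t_1=\tau/\Delta$. For $1\le l\le C$, define

$$\Lambda_l=t_1\cdots t_l,\qquad b_l=\frac{c}{e\,\Lambda_l^{s}},\qquad t_{l+1}=\frac{2\tau}{b_l},\qquad A_{l+1}=t_{l+1}(I-e_le_l^T).$$

Each $t_l$ is at least 1 and is a constant times a power of $\tau$. We can therefore fix $\tau$ so that

$$\epsilon\le\min\{\delta,\ (c/8)^8,\ t_2^{-2},\dots,t_{C+1}^{-2}\}.$$

In particular, $\epsilon\le1/t_{l+1}\le b_l/2$. For a dataset, $\tau^2=O(\log(n/\delta))$ suffices.

**Proof of Part I.** The function $r\mapsto e^{-r^2}$ is 1-Lipschitz. By induction in (1), $A_lz_l$ is $\Lambda_l$-Lipschitz. Hence $K_l(x,x')\ge1/e$ whenever $\|x-x'\|\le1/\Lambda_l$. By (3), the $a$-th coordinate satisfies

$$z_{l+1,a}(x)\ge b_l\qquad(x\in S_a,\ 1\le l\le C).\tag{6}$$

We prove two statements for $1\le l\le C+1$.

1. $K_l\le\epsilon$ on $S_a\times S_b$ whenever $a\ne b$.
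2. $1-K_l\le\epsilon$ on $S_a\times S_a$ whenever $a<l$.

For $l=1$, the first follows from the choice of $t_1$ and the second is empty. Assume both at some $l\le C$. By the first, $0\le z_{l+1,b}\le p_b\epsilon$ on $S\setminus S_b$.

*For pairs in different classes.* At least one of the two classes is not muted at layer $l+1$. By (6), its coordinate differs between the two points by at least $b_l-\epsilon\ge b_l/2$. So $K_{l+1}\le e^{-\tau^2}=\epsilon$.

*For pairs in a class $a\le l$.* Each coordinate $b\ne a$ varies by at most $p_b\epsilon$ on $S_a$. Coordinate $a$ is muted if $a=l$. If $a<l$, it varies by at most $p_a\epsilon$, by the second statement. So $1-K_{l+1}\le t_{l+1}^2\epsilon^2\le\epsilon$.

This proves $\epsilon_{C+1}\le\epsilon$. By (3) at radius 1, the vectors $p_ae_a$ are pairwise at least $c$ apart. Lemma 5(b) gives (4).

**Proof of Parts II and III.** Use a common scale $t$ in the initial layers. We construct partitions $\Pi_l$ of the inputs, each refining the class partition, such that

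$$K_l=K_{\Pi_l}+O(e^{-\kappa_lt^2})\qquad(t\to\infty)\tag{7}$$

for constants $\kappa_l>0$. The cells of $\Pi_1$ are the individual input points.

Given (7), on a cell $B$ of class $a$ we have $z_{l+1}=\mu(B)e_a+O(e^{-\kappa_lt^2})$. If some class has several cells, mute that class. After muting, any two limiting points either coincide or are at least $1/n$ apart. Points from different classes do not coincide, since only one class is muted. Grouping coincident points defines $\Pi_{l+1}$ and gives (7) at layer $l+1$.

The new partition is strictly coarser, and one more class is a single cell. So $\Pi_m$ is the class partition for some $m\le C+1$. If the inputs are distinct, every cell of $\Pi_1$ has mass $1/n$. In that case $A_2=tI$ already produces the class partition, and $m\le2$.

We have $\mathcal H(K_{\Pi_l})=\sum_{B\in\Pi_l}\Gamma_{a(B)a(B)}\mu(B)^2$, where $a(B)$ is the class of $B$. Since $\Gamma_{aa}>0$, merging cells strictly increases this sum. Thus $\mathcal H_1<\dots<\mathcal H_m$ for large $t$.

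Let $\gamma=\min_{a,b}|\Gamma_{ab}|>0$. The sign assumption gives $\mathcal H^\star-\mathcal H_l=\mathbb E\big[|\Gamma_{YY'}|\,|K_l-K^*|\big]$, so

$$\gamma n^{-2}\epsilon_l\le\mathcal H^\star-\mathcal H_l\le\epsilon_l.\tag{8}$$

Gaussian kernels are positive, so $\epsilon_l>0$. Take $t$ large enough that $\epsilon_m<\min\{\delta,(8n)^{-8},\gamma^2n^{-4}\}$. At each later layer, apply one step of Lemma 5(b) with $\theta=1/n$ and the actual error $\epsilon_l$. Then

$$\epsilon_{l+1}\le\epsilon_l^{3/2}<\gamma n^{-2}\epsilon_l.$$

This gives (4), and by (8) the increase remains strict. ∎

## C Proof for Theorem 3

**Proof of Part I.** Use the schedule of App. B with $c'=2^{-s-1}c$ in place of $c$. The proof there uses (3) only at the radii $1,\Lambda_1^{-1},\dots,\Lambda_C^{-1}$.

For each such radius $\rho$, choose a maximal subset of $S_a$ whose points are more than $\rho/2$ apart. By (3), it has at most $c^{-1}(4/\rho)^s$ points. The ball of radius $\rho/2$ around each of them has class-$a$ mass at least $c(\rho/2)^s$. By the Chernoff bound, its empirical mass is at least $c'\rho^s$, except with probability $\exp(-nc(\rho/2)^s/8)$.

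Every ball of radius $\rho$ centered in $S_a$ contains one of these balls. A union bound therefore gives (3) for the empirical law, with constant $c'$, at all required radii and all $x\in S_a$. On that event, the proof of Theorem 2.I applies with the original sets $S_a$.

**Proof of Part II.** Let $P_n$ be the empirical law, and put

$$D_l=\sup|\hat K_l-K_l|,\qquad Z_l=\big\|(P_n-P)[r_l(X)\otimes e_Y]\big\|,$$

where $r_l$ is the population activation. The summands are independent unit vectors in a Hilbert space, so $\mathbb EZ_l\le n^{-1/2}$. By (1), $\sup\|\hat z_{l+1}-z_{l+1}\|\le D_l+Z_l$. Hence

$$D_1=0,\qquad D_{l+1}\le2\|A_{l+1}\|(D_l+Z_l),$$

and the claim follows by induction.

**Proof of Part III.** Write $\hat{\mathcal H}$ for HSIC under $P_n$. The numbers $\mathcal H(K_L)$ and $\hat{\mathcal H}(K_L)$ are the squared norms of $P[(e_Y-p)\otimes r_L]$ and $P_n[(e_Y-\hat p)\otimes r_L]$. These vectors have norm at most 1 and expected distance at most $2/\sqrt n$. With Part II and (2), this gives

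$$\mathbb E|\hat{\mathcal H}(\hat K_L)-\mathcal H_L|\le\frac{B+4}{\sqrt n},\qquad \mathbb E|\mathcal H(\hat K_L)-\mathcal H_L|\le\frac B{\sqrt n}.$$

Enumerate the finite schedules with rational entries. Let $B_j$ and $\mathcal H^{(j)}$ be their constants and population values. For large $n$, let $J_n$ be the largest $J$ with $\sum_{j\le J}(B_j+4)\le n^{1/4}$. Among the first $J_n$ schedules, select one with the largest training HSIC. Summing the error bounds gives

$$\mathbb E\,\mathcal H(\hat K)\ge\max_{j\le J_n}\mathcal H^{(j)}-3n^{-1/4}.$$

Here $J_n\to\infty$. By dominated convergence, $\mathcal H_L$ is continuous in the schedule. Theorem 1 therefore gives $\sup_j\mathcal H^{(j)}\ge\mathcal H^\star_q$. ∎

## D Proof for Theorem 4

**Notations for $\mathcal D_C$.** Suppose classes $a\ne b$ have not been muted up to layer $l$. Then $z=A_lz_l$ commutes with the exchange of coordinates $a$ and $b$. Define $u$, $v$ and $D$ by

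$$z(4e_a)-z(4e_b)=u(e_a-e_b),\qquad z(e_a)-z(e_b)=v(e_a-e_b),\qquad D=\|z(4e_a)-z(e_a)\|^2.$$

By this symmetry, $\|z(4e_a)-z(e_b)\|^2=D+2uv$. The kernel values among these four points are therefore

$$\alpha=e^{-2u^2},\qquad\beta=e^{-2v^2},\qquad\kappa=e^{-D},\qquad\gamma=\kappa e^{-2uv}.$$

Put $f=1-\alpha$, $g=1-\beta$, $h=\kappa-\gamma$ and $x=2u^2$. Up to a common positive factor, Eq. (1) gives the next values

$$u'=8f+h,\qquad v'=g+8h.\tag{9}$$

Initially $v=u/4>0$, and by (9) both numbers stay positive.

**Proof of Part I.** Under a scalar schedule, all classes are symmetric. So the coordinates of $z(4e_a)-z(e_a)$ other than the $a$-th have a common value $w$, and

$$D=(u-v+w)^2+(C-1)w^2\ge(1-1/C)(u-v)^2.$$

With the normalization in (9),

$$w'=8\alpha-\beta-7\gamma,\qquad u'-v'+w'=7(1-\kappa).\tag{10}$$

We claim that every layer satisfies at least one of the scale-invariant conditions

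$$\text{(A)}\ \ v\le u/4,\qquad\qquad\text{(B)}\ \ D\ge16\max(u,v)^2.$$

Layer 1 satisfies (A). Suppose the current layer satisfies (A) or (B), and the next layer violates (B). Since $(C-1)w'^2\le D'$ and $C\ge10^4$,

$$|w'|\le\max(u',v')/24.\tag{11}$$

We must show that $4v'\le u'$.

*If (B) holds.* Then $g\le1-\kappa$ and $h\le2uv\kappa\le D\kappa/8\le(1-\kappa)/8$. So $v'\le2(1-\kappa)$. By (10) and (11),

$$u'\ge\tfrac92v'-\tfrac1{24}(u'+v').$$

Thus $25u'\ge107v'$, which suffices.

*If (A) holds.* By (9), we need $4g+31h\le8f$. Note that $g\le f$ and $h\le\kappa f$.

For $x\ge8$, we have $D\ge(1-1/C)\frac9{32}x>2.2$. So $\kappa<1/9$ and $4g+31h\le(4+\frac{31}9)f<8f$.

For $x\le8$, the inequality $f\ge x/(1+x)$ gives

$$g\le\frac x{16}\le\frac{(1+x)f}{16}\le\frac{9f}{16}.$$

Also $\max(u',v')\le9f$, so (11) gives $|w'|\le3f/8$. By (10), $7(\gamma-\alpha)=g-f-w'<0$. Hence $h=\gamma(e^{2uv}-1)\le e^{-x}(e^{x/4}-1)$. The arithmetic-geometric mean inequality now yields

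$$\frac hf\le\frac1{1+e^{x/4}+e^{x/2}+e^{3x/4}}\le\frac14e^{-3x/8}.$$

Consequently,

$$\frac{4g+31h}f\le\frac{1+x}4+\frac{31}4e^{-3x/8}.$$

The right side is convex, equals 8 at $x=0$, and is below 3 at $x=8$. It is therefore at most 8 on $[0,8]$, which proves the claim.

Both (A) and (B) imply $2uv\le D$. Thus $h\le\kappa(1-\kappa)\le1/4$ at every layer. Since $\Gamma_{ab}=1\{a=b\}-1/C$,

$$\mathcal H_l=\frac{C-1}{n^2}(64f+g+16h)\le\frac{69(C-1)}{n^2},\qquad\mathcal H^\star=\frac{81(C-1)}{n^2}.$$

**Proof of Part II.** Fix $L\le C$. Layers $2,\dots,L-1$ mute at most $C-2$ classes, so two classes $a,b$ are not muted before layer $L$.

Suppose $v\le su$ at one of the layers before $L$, where $0<s<1$. Projecting onto $e_a-e_b$ gives $D\ge(u-v)^2/2$. Hence

$$\frac hf\le\lambda(s):=\sup_{x>0}\ e^{-(1-s)^2x/4}\,\frac{1-e^{-sx}}{1-e^{-x}}.$$

The expression is continuous and below 1, with limits $s$ at zero and $0$ at infinity. So $\lambda(s)<1$. By (9) and $g\le f$,

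$$\frac{v'}{u'}\le\frac{1+8\lambda(s)}{8+\lambda(s)}<1.$$

Starting from $s=1/4$, we find that the corresponding ratio for $z_L$ is at most some $s_L<1$ depending only on $L$.

Write $d(y,y')=\|A_L(z_L(y)-z_L(y'))\|$. Whatever $A_L$ is, $d(e_a,e_b)\le s_L\,d(4e_a,4e_b)$, because the two differences are parallel. By the triangle inequality,

$$(1-s_L)\,d(4e_a,4e_b)\le d(4e_a,e_a)+d(4e_b,e_b).$$

If $\epsilon_L\le\epsilon<1$, this forces $(1-s_L)^2\log\frac1\epsilon\le4\log\frac1{1-\epsilon}$, which fails for small $\epsilon$. So $\epsilon_L$ is bounded below by a positive constant depending only on $C$. Eq. (8) gives $\delta_C$.

**Proof of Part III.** Write $k_{ij}=K_l(i,j)$. We claim that $k_{01}\ge k_{02}$ at every layer. This holds at layer 1.

The counts $(m_0,m_1,m_2)$ of either class satisfy $m_0\ge2m_1\ge2m_2$. The corresponding coordinate of $18z_{l+1}(i)$ is $f_i=\sum_jk_{ij}m_j$. If $k_{01}\ge k_{02}$, then

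$$f_1-f_2=m_0(k_{01}-k_{02})+(m_1-m_2)(1-k_{12})\ge0,$$

$$2f_0-f_1-f_2=(m_0-2m_1)(1-k_{01})+(m_0-2m_2)(1-k_{02})+(m_1+m_2)(1-k_{12})\ge0.$$

The product of the two left sides is $(f_0-f_2)^2-(f_0-f_1)^2$. So in each coordinate, the image of point 1 is at least as close to the image of point 0 as the image of point 2 is. A diagonal $A_{l+1}$ preserves this, which proves the claim.

The difference between the two class counts is $(1,-2,1)$. Therefore

$$2\cdot18^2\,\mathcal H_l=6-4k_{01}-4k_{12}+2k_{02}\le6.$$

The partition $\{0,2\},\{1\}$ gives the optimal value 8. Hence $\mathcal H_l\le\frac34\mathcal H^\star$. ∎
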